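\documentclass{article}
\usepackage{amsmath, amsfonts, amssymb, mathtools}
\usepackage{booktabs}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{One-Sample Log-Rank Tests with an Estimated Reference Curve:\\ An Elementary Proof of the Large Sample Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Single--arm survival trials are usually evaluated by comparing the observed number of events with the number predicted by a reference curve. If that curve is a Nelson--Aalen estimate, its sampling error enlarges the variance of the comparison. Danzer, Feld, Faldum and Schmidt determined the resulting limit distribution from Rebolledo's martingale central limit theorem and a separate analysis of the variance estimator. We prove their theorem from first principles in about two pages. The joint characteristic function of the statistic and its variance estimator satisfies a linear differential equation up to a vanishing error. Its solution gives asymptotic normality, independence of the increments and consistency of the variance estimator at once. The proof uses no martingale theory, no empirical process theory and no central limit theorem. Short additions cover contiguous alternatives, convergence as a process and unrestricted follow--up.
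\end{abstract}

\section{Introduction}

The one--sample log--rank test, which goes back to Breslow \cite{Breslow:1975}, judges a new treatment against a given survival curve. In applications this curve tends to come from a finite historic cohort, and a test that takes it as exact rejects too often. Danzer, Feld, Faldum and Schmidt \cite{Danzer:2021} corrected the variance for a reference curve obtained by the Nelson--Aalen method; see also \cite{Danzer:2022}. Later work deals with controls known only through summary statistics \cite{Feld:2024} and with parametric reference curves \cite{Danzer:2025}.

The corrected test rests on Theorem 1 of \cite{Danzer:2021}. It is proved there by optional stopping, Rebolledo's theorem \cite{Rebolledo:1980} and six lemmas, most of which concern the variance estimator. That argument can be shortened by viewing the statistic as a weighted two--sample log--rank statistic in the sense of Aalen \cite{Aalen:1978} and Gill \cite{Gill:1980}. The main work is then still done by stochastic integration and the martingale central limit theorem, as presented in \cite{Andersen:1993} and surveyed in \cite{Aalen:2010}.

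To remove these prerequisites we compute the characteristic function directly. The device of deriving a differential equation for the characteristic function of a jump process is classical. We know it from Kurtz \cite{Kurtz:1971}, and the expansion behind it is the one familiar from proofs of central limit theorems. Our two lemmas are classical as well, and each is proved in a few lines. The first is the intensity formula that underlies \cite{Aalen:1978}. The second is an inverse binomial moment bound of the kind used in \cite{Aalen:1976} and \cite{Danzer:2021}. The contribution of this paper is to show that these facts suffice for the whole theorem, once the statistic and its variance estimator are placed in the same exponent.

Sections 2 and 3 introduce the model, the idea of the proof and the test. Section 4 records a consequence for sample size planning. Section 5 compares the available proofs, and Section 6 closes with a discussion. The complete proof of the theorem is Appendix A. Appendix B contains two extensions on which that proof does not depend.

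\section{General Aspects}

\subsection{Notation}

We use the model of \cite{Danzer:2021}. There is a control group $A$ of size $n_A$ and an experimental group $B$ of size $n_B$. Limits are taken as $n\coloneqq n_A+n_B\to\infty$ with $n_B/n_A\to\pi\in(0,\infty)$. Patient $j$ of group $x\in\{A,B\}$ has event time $T_{x,j}$ and censoring time $C_{x,j}$, and $X_{x,j}\coloneqq T_{x,j}\wedge C_{x,j}$. All event and censoring times are mutually independent, and their distributions depend only on the group. The time $T_{x,j}$ has hazard $\lambda_x$, that is, density $P(T_{x,j}\ge u)\lambda_x(u)$. Its cumulative hazard is $\Lambda_x$ and its survival function is $S_{T_x}=e^{-\Lambda_x}$. The survival functions $S_{C_A}$ and $S_{C_B}$ of the censoring times are arbitrary and may differ. Put
\[
N_x(s)\coloneqq\sum_{j} I(T_{x,j}\le s\wedge C_{x,j}),\qquad
Y_x(u)\coloneqq\sum_{j} I(X_{x,j}\ge u),\qquad
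y_x(u)\coloneqq P(X_{x,1}\ge u),
\]
so that $Y_x(u)$ is binomial with parameters $n_x$ and $y_x(u)$. With $J_A\coloneqq I(Y_A>0)$ and $0/0\coloneqq0$, the Nelson--Aalen estimator and its variance estimator are
\[
\widehat\Lambda_A(s)\coloneqq\int_0^s\frac{J_A}{Y_A}\,dN_A,\qquad
\widehat\sigma_A(s)\coloneqq n_A\int_0^s\frac{J_A}{Y_A^2}\,dN_A .
\]
An integral against $dN_x$ is just a finite sum over the observed event times in $(0,s]$.

We call a process $H$ \emph{non--anticipating} if $H(u)$ is a Borel function of $u$, the truncated event times $T_{x,j}\wedge u$ and the censoring times $C_{x,j}$ of all patients. These quantities determine the numbers at risk on $[0,u]$ and all events observed strictly before $u$. The imaginary unit is $\ii$. The letter $c$ denotes finite constants that depend neither on $n$ nor on time.

\subsection{The Testing Problem}

For a time horizon $s_0>0$ the null hypothesis is
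\[
H_0:\ \Lambda_B(s)=\Lambda_A(s)\quad\text{for all } s\in[0,s_0].
\]
We write $\lambda\coloneqq\lambda_A$. Under $H_0$ we may take $\lambda_B=\lambda$ on $[0,s_0]$.

\section{The Testing Procedure}

\subsection{Motivation}

Consider the observed minus the predicted number of events in group $B$, with the prediction based on $\widehat\Lambda_A$. This difference moves only at event times. Under $H_0$ it rises by $1$ at rate $Y_B\lambda$ and falls by $Y_B/Y_A$ at rate $Y_A\lambda$. The two effects cancel on average as long as a control patient is at risk. The squared jumps accumulate at rate $(Y_B+Y_B^2/Y_A)\lambda$, and the variance estimator of \cite{Danzer:2021} is, up to scaling, their sum. At each fixed time these rates involve only two binomial variables. This is why the law of large numbers for a binomial variable is the only probabilistic approximation that the proof requires.

\subsection{Test Statistic and Significance Test}

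The processes introduced in \cite{Danzer:2021} are
\begin{equation}\label{eq:def}
\begin{split}
\widehat M_0(s)&\coloneqq n_B^{-1/2}\Big[N_B(s)-\sum_{j=1}^{n_B}\widehat\Lambda_A(s\wedge X_{B,j})\Big],\\
\widehat\Sigma^2(s)&\coloneqq n_B^{-1}N_B(s)+n_B^{-1}n_A^{-1}\sum_{j,k=1}^{n_B}\widehat\sigma_A(s\wedge X_{B,j}\wedge X_{B,k}).
\end{split}
\end{equation}
Theorem 1 (Appendix A) shows that under $H_0$ the limit variance of $\widehat M_0(s)$ is
\begin{equation}\label{eq:Sigma}
\Sigma^2(s)\coloneqq\int_0^s v(u)\lambda(u)\,du,\qquad v\coloneqq y_B+\pi\,\frac{y_B^2}{y_A},
\end{equation}
and that $\widehat\Sigma^2(s)$ estimates it consistently. If $\Sigma(s_0)>0$, then $Z\coloneqq\widehat M_0(s_0)/\widehat\Sigma(s_0)$ is asymptotically standard normal. Rejection for $|Z|\ge z_{1-\alpha/2}$, the standard normal quantile, therefore has asymptotic level $\alpha$.

As in \cite{Danzer:2021}, Theorem 1 assumes that control patients remain at risk at $s_0$ with positive probability. Theorem 3 (Appendix B) needs only $\Sigma(s_0)<\infty$ and admits $s_0=\infty$, which is the horizon used for the test in \cite[Section 3.2]{Danzer:2021}.

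\section{Sample Size Calculation}

Suppose that both groups have the same censoring distribution, and let $q\coloneqq P(T_{A,1}\le s_0\wedge C_{A,1})>0$. Then $y_A=y_B$ under $H_0$, and \eqref{eq:Sigma} reduces to $\Sigma^2(s_0)=(1+\pi)q$. By Theorem 2 (Appendix B), under the hazard ratio $\exp(-\gamma n^{-1/2})$ the statistic $Z$ is asymptotically normal with variance one and mean $-\gamma\sqrt{\pi q}/(1+\pi)$. The resulting approximate sample size for power $1-\beta$ at hazard ratio $\omega_0$ satisfies
\[
nq=\frac{(1+\pi)^2}{\pi}\cdot\frac{(z_{1-\alpha/2}+z_{1-\beta})^2}{(\log\omega_0)^2}.
\]
This is Schoenfeld's formula \cite{Schoenfeld:1981}, with the event probability taken from the control group.

\section{Comparison with the Martingale Proofs}

Table 1 lists what each argument needs. The first column refers to the arXiv text \cite{Danzer:2021}; we have not examined the proofs in \cite{Danzer:2022, Feld:2024}. The second column is the shortest route we know through the established theory \cite{Aalen:1978, Gill:1980, Andersen:1993}. It starts from the identity $\widehat M_0(s)=n_B^{-1/2}\int_0^sY_B\,d(\widehat\Lambda_B-\widehat\Lambda_A)$, where $\widehat\Lambda_B$ is the Nelson--Aalen estimator of group $B$. Our Step I is the same standard rewriting.

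\begin{table}[ht]
\centering\small
\caption{\bf Ingredients of three proofs of Theorem 1}
\begin{tabular}{p{2.4cm}p{3.7cm}p{3.7cm}p{3.3cm}}
\toprule
& Proof in \cite{Danzer:2021} & Weighted log--rank route & Appendix A\\
\midrule
Framework & martingales, stochastic integrals, optional stopping & martingales, stochastic integrals, predictable variation & Fubini's theorem (Lemma 1)\\[0.14cm]
Normal limit and independence & Rebolledo's theorem & Rebolledo's theorem & one linear differential equation\\[0.14cm]
Consistency of $\widehat\Sigma$ & conditional variance bounds for a double sum & Lenglart's inequality or the $L^2$ isometry & the same equation\\[0.14cm]
Limit of $E[\widehat\Sigma]$ & two quoted moment lemmas & an additional moment bound & Lemma 2, which is already in use\\
\bottomrule
\end{tabular}
\end{table}

The saving has two sources. First, the jump rates converge in mean, so the error can be estimated inside the expectation. The stopping and truncation arguments of a general martingale central limit theorem never arise. Second, the variance estimator costs only one extra term in the exponent. One could instead approximate $\widehat M_0$ by sums of independent variables, in the manner of Breslow and Crowley \cite{Breslow:1974}. That requires a central limit theorem, a remainder estimate and again a separate treatment of $\widehat\Sigma$.

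We also need no uniform bound on the jumps. This is convenient, because the jump $n_B^{-1/2}Y_B/Y_A$ at a control event can exceed the bound $2n_B^{-1/2}$ stated in the proof in \cite{Danzer:2021}.

\section{Discussion}

The limit theorem behind the corrected one--sample log--rank test follows from the definition of the hazard, a Taylor expansion and one binomial identity. The argument keeps the assumptions of \cite{Danzer:2021} and gives the variance explicitly, also when the two cohorts are censored differently.

Its simplicity relies on independent patients with independent censoring and on event times with a density. For more general observation schemes, such as the adaptive designs discussed in \cite{Danzer:2021}, martingale theory remains the natural framework. All results here are asymptotic and say nothing new about small samples.

\section*{Appendix A: Proof of Distributional Properties}

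Besides basic integration theory we use three textbook facts. One is the weak law of large numbers. Another is that a sequence which is bounded in $L^2$ and converges in probability also converges in $L^1$. The last is L\'evy's continuity theorem: random vectors converge in distribution if their characteristic functions converge pointwise to that of the limit.

\medskip\noindent
\textbf{Theorem 1} (Danzer, Feld, Faldum and Schmidt \cite{Danzer:2021})\textbf{.}
\textit{Assume $p_0\coloneqq S_{T_A}(s_0)S_{C_A}(s_0)>0$ and $H_0$. Let $\widehat M_0$, $\widehat\Sigma$ and $\Sigma$ be given by \eqref{eq:def} and \eqref{eq:Sigma}.}
\begin{itemize}
\item[(i)] \textit{For $0=t_0\le t_1\le\dots\le t_k\le s_0$, the increments $\widehat M_0(t_l)-\widehat M_0(t_{l-1})$ converge jointly in distribution to independent centred normal variables with variances $\Sigma^2(t_l)-\Sigma^2(t_{l-1})$. In particular, $\widehat M_0(s)\to\mathcal N(0,\Sigma^2(s))$ in distribution for every $s\in[0,s_0]$.}
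\item[(ii)] \textit{For every $s\in[0,s_0]$ we have $\widehat\Sigma(s)\to\Sigma(s)$ in probability and $E[\widehat\Sigma(s)]\to\Sigma(s)$.}
\end{itemize}

{\small\textsc{Proof.}}
\emph{Step I: The jumps.} A control event at time $u\le s$ enters $Y_B(u)$ terms of the single sum in \eqref{eq:def} and $Y_B(u)^2$ terms of the double sum. Hence, with $D_B\coloneqq n_B^{-1/2}$ and $D_A\coloneqq-n_B^{-1/2}J_AY_B/Y_A$,
\begin{equation}\label{A1}
\widehat M_0(s)=\sum_{x=A,B}\int_0^sD_x\,dN_x,\qquad
\widehat\Sigma^2(s)=\sum_{x=A,B}\int_0^sD_x^2\,dN_x.\tag{A.1}
\end{equation}

\emph{Step II: Their moments at a fixed time.} Fix $u\le s_0$ and put $Q\coloneqq n_B/(Y_A\vee1)$. Since $Y_B\le n_B$,
\begin{alignat*}{3}
m_1&\coloneqq\sum_xY_xD_x&&=n_B^{-1/2}\,Y_B(1-J_A)&&\le n_B^{-1/2}Q,\\
m_2&\coloneqq\sum_xY_xD_x^2&&=n_B^{-1}\,(Y_B+J_AY_B^2/Y_A)&&\le1+Q,\\
m_3&\coloneqq\sum_xY_x|D_x|^3&&=n_B^{-3/2}\,(Y_B+J_AY_B^3/Y_A^2)&&\le n_B^{-1/2}(1+Q^2),
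\end{alignat*}
and all three are nonnegative. As $y_A(u)\ge p_0$, we have $v\le c$, and Lemma 2 below gives $E[Q^2]\le c$. Thus $E[m_1+m_3]\le c\,n_B^{-1/2}$ and $E[m_2^2]\le c$. By the law of large numbers $Y_x/n_x\to y_x$ in probability. So $m_2\to v$ in probability, and therefore in $L^1$. It follows that
\[
\varepsilon_n(u)\coloneqq E\big[m_1+|m_2-v|+m_3\big]
\]
is at most $c$ and tends to zero for each $u$. Because $\Lambda_A(s_0)\le-\log p_0<\infty$, dominated convergence yields
\begin{equation}\label{A2}
\int_0^{s_0}\varepsilon_n\lambda\,du\to0.\tag{A.2}
\end{equation}

\emph{Step III: The differential equation.} Fix real step functions $\theta$ and $\eta$ on $[0,s_0]$ and set
\[
L(s)\coloneqq\int_0^s\theta\,d\widehat M_0+\int_0^s\eta\,d\widehat\Sigma^2,\qquad
\varphi(s)\coloneqq E\big[e^{\ii L(s)}\big].
\]
By \eqref{A1}, $L$ jumps by $\theta D_x+\eta D_x^2$ at an event in group $x$ and is constant between events. The event times are almost surely distinct, so adding up the jumps of $e^{\ii L}$ gives
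\[
e^{\ii L(s)}=1+\sum_x\int_0^se^{\ii L(u-)}\big(e^{\ii(\theta D_x+\eta D_x^2)}-1\big)\,dN_x(u).
\]
The integrands are bounded and non--anticipating. By Lemma 1 below,
\begin{equation}\label{A3}
\varphi(s)=1+\int_0^sE\big[e^{\ii L(u-)}G(u)\big]\lambda(u)\,du,\qquad
G\coloneqq\sum_xY_x\big(e^{\ii(\theta D_x+\eta D_x^2)}-1\big).\tag{A.3}
\end{equation}
For all real $z$ we have
\[
\big|e^{\ii(\theta z+\eta z^2)}-1-\ii\theta z-(\ii\eta-\theta^2/2)z^2\big|\le c|z|^3 .
\]
For $|z|\le1$ this is Taylor's formula, and for $|z|>1$ it holds term by term. Take $z=D_x$, multiply by $Y_x$ and sum over $x$. This gives $|G-\ii\theta m_1-(\ii\eta-\theta^2/2)m_2|\le c\,m_3$, so
\begin{equation}\label{A4}
E|G-g|\le c\,\varepsilon_n,\qquad\text{where } g\coloneqq(\ii\eta-\theta^2/2)\,v.\tag{A.4}
\end{equation}
The function $g$ is deterministic, and $L(u-)=L(u)$ almost surely for each fixed $u$. Hence \eqref{A3} says that $\varphi$ is absolutely continuous, $\varphi(0)=1$, and almost everywhere
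\[
\varphi'=(g\varphi+r)\lambda\qquad\text{with } |r|\le E|G-g|.
\]
With $\Gamma(s)\coloneqq\int_0^sg\lambda\,du$, the solution is $\varphi(s)=e^{\Gamma(s)}+\int_0^se^{\Gamma(s)-\Gamma(u)}r(u)\lambda(u)\,du$. Since $\operatorname{Re}g\le0$, we obtain from \eqref{A4} and \eqref{A2} that
\begin{equation}\label{A5}
\Big|E\big[e^{\ii L(s_0)}\big]-\exp\int_0^{s_0}(\ii\eta-\theta^2/2)\,d\Sigma^2\Big|
\le\int_0^{s_0}E|G-g|\,\lambda\,du\to0.\tag{A.5}
\end{equation}

\emph{Step IV: Conclusion.} Let $\eta=0$, and let $\theta$ equal $\theta_l\in\mathbb R$ on $(t_{l-1},t_l]$ and zero elsewhere. By \eqref{A5}, the joint characteristic function of the increments tends to
\[
\prod_{l=1}^k\exp\Big(-\tfrac12\theta_l^2\big[\Sigma^2(t_l)-\Sigma^2(t_{l-1})\big]\Big).
\]
This proves (i). Next let $\theta=0$ and $\eta=t\,I_{[0,s]}$ with $t\in\mathbb R$. Then \eqref{A5} reads $E[e^{\ii t\widehat\Sigma^2(s)}]\to e^{\ii t\Sigma^2(s)}$. So $\widehat\Sigma^2(s)$ converges to the constant $\Sigma^2(s)$ in distribution, and thus in probability. Finally, \eqref{A1}, Lemma 1 and \eqref{A2} give $E[\widehat\Sigma^2(s)]=\int_0^sE[m_2]\lambda\,du\to\Sigma^2(s)$. Hence $\widehat\Sigma(s)$ is bounded in $L^2$ and converges to $\Sigma(s)$ in $L^1$. This proves (ii).
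\quad$\Box$

\bigskip\noindent
\textbf{Lemma 1.}
\textit{If $H$ is a bounded, complex--valued, non--anticipating process, then for $0\le s\le\infty$}
\[
E\int_0^sH\,dN_x=\int_0^sE[H(u)Y_x(u)]\,\lambda_x(u)\,du .
\]

{\small\textsc{Proof.}}
Let $T$ and $C$ be the times of one patient of group $x$. Define $H^*(u)$ by replacing the argument $T\wedge u$ of $H(u)$ with $u$. Then $(H^*,C)$ is independent of $T$, and $H^*(u)=H(u)$ whenever $u\le T$. Integrating against the density of $T$ and using independence once more,
\begin{align*}
E[H(T)I(T\le s\wedge C)]&=\int_0^sE[H^*(u)I(C\ge u)]\,P(T\ge u)\lambda_x(u)\,du\\
&=\int_0^sE[H(u)I(T\wedge C\ge u)]\,\lambda_x(u)\,du .
\end{align*}
Now sum over the patients of group $x$.
\quad$\Box$

\bigskip\noindent
\textbf{Lemma 2.}
\textit{If $Y$ is binomial with parameters $m\ge1$ and $p>0$, then $E[(Y\vee1)^{-2}]\le6/(mp)^2$.}

\smallskip
{\small\textsc{Proof.}}
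We have $(Y+1)(Y+2)\le6(Y\vee1)^2$ and
\[
E\,\frac1{(Y+1)(Y+2)}=\frac1{(m+1)(m+2)p^2}\sum_{k=0}^m\binom{m+2}{k+2}p^{k+2}(1-p)^{m-k}\le\frac1{(mp)^2}.\quad\Box
\]

\section*{Appendix B: Contiguous Alternatives and Unrestricted Follow--Up}

The next result contains Theorem 2 of \cite{Danzer:2021}, whose formulas are those for equal censoring distributions. For $\gamma=0$ it upgrades Theorem 1 to convergence as a process. For tightness, and only there, we quote Aldous's criterion \cite[Theorem 1]{Aldous:1978}. It states that a sequence $W_n$ is tight in the Skorokhod space $D[0,s_0]$ if both of the following hold:
\begin{itemize}
\item $W_n(s)$ is tight for each $s$.
\item $W_n((\tau_n+\delta_n)\wedge s_0)-W_n(\tau_n)\to0$ in probability, for all constants $0\le\delta_n\to0$ and all stopping times $\tau_n\le s_0$ of the natural filtration of $W_n$ that take finitely many values.
\end{itemize}

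\noindent
\textbf{Theorem 2.}
\textit{Assume $p_0>0$ and $\Lambda_B=\omega_n\Lambda_A$ on $[0,s_0]$, where $\omega_n=\exp(-\gamma n^{-1/2})$ and $\gamma\in\mathbb R$. Let $\Lambda_A$ and the censoring distributions be fixed, and define $\Sigma$ by \eqref{eq:Sigma} with $y_B(u)\coloneqq S_{T_A}(u)P(C_{B,1}\ge u)$. Then $\widehat M_0$ converges in distribution in $D[0,s_0]$ to the continuous Gaussian process with independent increments, variance function $\Sigma^2$ and mean function}
\[
\mu(s)\coloneqq b\int_0^sy_B\lambda\,du,\qquad b\coloneqq-\gamma\sqrt{\pi/(1+\pi)}.
\]
\textit{Moreover, $\widehat\Sigma(s)\to\Sigma(s)$ in probability for each $s\le s_0$.}

\smallskip
{\small\textsc{Proof.}}
By Chebyshev's inequality we still have $Y_B/n_B\to y_B$ in probability, so Steps I and II are unchanged. In \eqref{A3} the summand of $G$ with $x=B$ acquires the factor $\omega_n$. This adds to $G$ the term
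\[
n_B^{1/2}(\omega_n-1)\cdot\frac{Y_B}{n_B}\cdot n_B^{1/2}\big(e^{\ii(\theta D_B+\eta D_B^2)}-1\big).
\]
Its three factors are uniformly bounded and tend in probability to $b$, $y_B$ and $\ii\theta$. After adding $\ii\theta b\,y_B$ to $g$ we therefore again have $\int_0^{s_0}E|G-g|\lambda\,du\to0$ and $\operatorname{Re}g\le0$. So \eqref{A5} holds with $\ii\int_0^{s_0}\theta\,d\mu$ added to the exponent of the limit. As in Step IV, this gives the finite--dimensional limits and the consistency of $\widehat\Sigma$.

For tightness, take $\tau_n$ and $\delta_n$ as in the criterion and let $\Delta_n$ be the corresponding increment of $\widehat M_0$. Let $G_t$ and $g_t$ denote $G$ and $g$ for the constant functions $\theta=t$ and $\eta=0$. The process $K(u)\coloneqq I(\tau_n<u\le\tau_n+\delta_n)$ is non--anticipating. Hence the derivation of \eqref{A3} also applies to $\theta=tK$ and $\eta=0$, for which $G=KG_t$. Therefore
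\[
\big|E[e^{\ii t\Delta_n}]-1\big|\le\int_0^{s_0}E|G_t-g_t|\,\lambda\,du+\sup_{u\le s_0}|g_t(u)|\cdot\sup_{a\le s_0}\big[\Lambda_A((a+\delta_n)\wedge s_0)-\Lambda_A(a)\big].
\]
The right side tends to zero, as $\Lambda_A$ is uniformly continuous on $[0,s_0]$. Since $t$ is arbitrary, $\Delta_n\to0$ in probability.
\quad$\Box$

\bigskip
In the last theorem we read \eqref{eq:Sigma} with $a/0=\infty$ for $a>0$ and $0\cdot\infty=0$, and we put $\lambda=0$ where $S_{T_A}=0$. Its condition holds automatically when both groups have the same censoring distribution, since then $\Sigma^2(\infty)\le1+\pi$.

\medskip\noindent
\textbf{Theorem 3.}
\textit{Theorem 1 remains true for $0<s_0\le\infty$ if the assumption $p_0>0$ is replaced by $\Sigma(s_0)<\infty$.}

\smallskip
{\small\textsc{Proof.}}
The function $g\lambda$ is integrable on $[0,s_0]$, so the inequality in \eqref{A5} remains valid. By Step IV it suffices to show that its right side tends to zero and that $\int E[m_2]\lambda\,du$ is bounded. Finiteness of $\Sigma(s_0)$ forces $y_B\lambda=0$ almost everywhere on $\{y_A=0\}$. All integrals may thus be restricted to those $u<s_0$ with $y_A(u)>0$. For each such $u$, Step II with $y_A(u)$ in place of $p_0$ gives $\varepsilon_n(u)\to0$.

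We have $E[Y_B^2]\le n_By_B+n_B^2y_B^2$, and $E[(Y_A\vee1)^{-1}]\le\min\{1,\sqrt6/(n_Ay_A)\}$ by Lemma 2. Since the groups are independent,
\[
E[m_2]\le2y_B+\sqrt6\,\frac{n_B}{n_A}\,\frac{y_B^2}{y_A}\le c\,v .
\]
So $\int E[m_2]\lambda\,du$ is bounded. From $|e^{\ii(\theta z+\eta z^2)}-1-\ii\theta z|\le cz^2$ we get $|G-\ii\theta m_1|\le c\,m_2$. Hence $E|G-\ii\theta m_1-g|$ is at most $c\,v$, and it tends to zero pointwise by \eqref{A4}. By dominated convergence its integral against $\lambda\,du$ tends to zero.

It remains to treat $E[m_1]=n_B^{1/2}y_B(1-y_A)^{n_A}$. By the Cauchy--Schwarz inequality,
\[
\Big(\int E[m_1]\lambda\,du\Big)^2\le\frac{n_B}{n_A}\int\frac{y_B^2}{y_A}(1-y_A)^{n_A+1}\lambda\,du\cdot\int n_Ay_A(1-y_A)^{n_A-1}\lambda\,du .
\]
The first integral on the right tends to zero by dominated convergence. By Lemma 1 the second equals $E\int_0^{s_0}I(Y_A=1)\,dN_A$. This is at most $1$, because at most one control event can occur while a single control patient is at risk.
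\quad$\Box$

\end{document}
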